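\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\DD}{\mathbb D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\df}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}
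\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bfseries Null Controllability for Degenerate Parabolic Equations with Internal Control on a Non-Pluripolar Subset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the operator $\partial_t-\partial_\theta^2-\partial_r(r^\alpha\partial_r)$ on the cylinder $\TT\times(0,1)$. For $0<\alpha<1$, Yang, Gu, Guo and Shokor proved observability and null controllability from space-time sets of positive Lebesgue measure. We prove, for $0\le\alpha<2$, that observability holds from every space-time set which is not pluripolar in $\CC^3$. Such a set may have Hausdorff dimension zero and contain at most one point at each time. Null controllability follows, with controls of bounded density with respect to any finite measure that is not concentrated on a pluripolar set. We also determine the order of the worst observability constant in terms of the capacity, or of the measure, of the set. For a set $D$ of positive measure it is $e^{C/|D|}$, even if $D$ reaches the degenerate boundary. The qualitative observability result extends, in any dimension, to nonnegative self-adjoint second-order operators, within a connected region where they are elliptic with analytic coefficients, provided that observability with cost $e^{C/T^p}$ holds from one relatively compact open subset of that region.
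\end{abstract}

\section{Introduction}

This paper asks how thin the support of an internal control can be for the degenerate equation
\begin{equation}\label{eq:main}
\begin{cases}
\partial_t\vp-\Div(A\nabla\vp)=f\mu, &\text{in }Q,\\
\vp=0, &\text{on }\{r=1\},\\
\vp=0\ \text{ if }\alpha<1,\qquad r^\alpha\partial_r\vp=0\ \text{ if }\alpha\ge1, &\text{on }\{r=0\},\\
\vp(0)=\vp^0, &\text{in }\Omega,
\end{cases}
\end{equation}
whose data are described in Assumption \ref{ass:H}.

\begin{assumption}[Setting and notation]\label{ass:H}
Let $\alpha\in[0,2)$ and $T>0$. Put $\TT=\R/2\pi\mathbb Z$, $\Omega=\TT\times(0,1)$ and $Q=\Omega\times(0,T)$. Points of $\Omega$ are written $z=(\theta,r)$, and $A=\diag(1,w)$ with $w=r^\alpha$. Taking $\theta\in[-\pi,\pi)$, we regard $Q$ as a subset of $\R^3\subset\CC^3$. The measure $\mu$ is a finite nonnegative Borel measure on $Q$, the control is $f\in L^\infty(\mu)$, and $\vp^0\in L^2(\Omega)$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. A \emph{free solution} is a solution of \eqref{eq:main} with $f=0$; it is smooth in $Q$. The letters $C,c$ denote positive constants that may change from line to line.
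\end{assumption}

The choice $\mu=\chi_D\df z\df t$ gives the usual control on a measurable set $D\subset Q$. For this choice, Yang, Gu, Guo and Shokor \cite[Theorem 1.1]{YGGS} proved that free solutions satisfy
\begin{equation}\label{eq:old}
\|\vp(T)\|\le C\iint_D|\vp|\df z\df t
\end{equation}
if $0<\alpha<1$, $|D|>0$, and $D$ lies in $\{a<r<b\}$ with $0<a<b<1$. Their constant depends on $a$ and $b$, and on the behavior of $D$ near a density point in time. Yang and Zhou \cite{YZ} have since treated sets of positive measure for $1\le\alpha<2$. Liu and Wu \cite{LW} obtained sharp spectral inequalities for operators that degenerate in all directions on the boundary of a general domain, and deduced null controllability from sets of positive measure when $\alpha<1$. In one dimension the optimal spectral inequality is due to Buffe, Phung and Slimani \cite{BPS}, and null controllability from an interior interval fails for $\alpha\ge2$ \cite{CMV}. By considering solutions independent of $\theta$, one sees that $\alpha<2$ is necessary here too.

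For the heat equation, \eqref{eq:old} goes back to Apraiz, Escauriaza, Wang and Zhang \cite{AEWZ}, whose proof uses the telescoping method of \cite{Miller,PW}. Wang and Zhang \cite{WZ} recently allowed bounded space-time potentials. Spatial sets of measure zero were treated by Burq and Moyano \cite{BM}, who also considered certain sequences of observation times. In space dimension $d$, Green, Le Balc'h, Martin and Orsoni \cite{GLMO} proved observability from $\omega\times(0,T)$ when $\dim_H\omega>d-1$. Huang, Wang and Wang \cite{HWW} and Xie \cite{Xie} reached dimension $d-1$ by means of logarithmic Hausdorff contents. These results on sets of measure zero rest on a spectral inequality on a spatial set, which is then observed at many times.

We impose a condition on the space-time set as a whole. Recall that a subset of $\CC^n$ is \emph{pluripolar} if it is contained in $\{v=-\infty\}$ for some plurisubharmonic function $v\not\equiv-\infty$ on $\CC^n$. Our main results are Theorems \ref{thm:obs}--\ref{thm:general} below.

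\begin{theorem}\label{thm:obs}
Let Assumption \ref{ass:H} hold.
\begin{itemize}
\item[(i)] If $D\subset Q$ is not pluripolar, there is a constant $C$ such that all free solutions satisfy
\[
\|\vp(T)\|\le C\sup_D|\vp| .
\]
\item[(ii)] If $\mu$ is not concentrated on a pluripolar set, there is a constant $C$ such that all free solutions satisfy
\[
\|\vp(T)\|\le C\int_Q|\vp|\df\mu .
\]
\end{itemize}
\end{theorem}

Pluripolar subsets of $\R^3$ have Hausdorff dimension at most two, so part (ii) contains \eqref{eq:old}. The hypothesis allows much smaller sets than any condition on dimension does. Remark \ref{rem:example} gives a compact non-pluripolar set $D\subset Q$ of Hausdorff dimension zero which has at most one point in each time slice. No spectral inequality can hold on such slices.

Some hypothesis is needed, since a free solution that is odd in $\theta$ vanishes on the surface $\{\theta=0\}$. We do not claim that ours is necessary: a countable dense set is pluripolar and satisfies the inequality in (i).

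The second theorem gives the constants. Here $\capa(D)$ is the Bedford--Taylor capacity of $D$ in the coordinates $(\theta/\pi,r^{2-\alpha},t)$, defined in \eqref{eq:capD}.

\begin{theorem}\label{thm:cost}
Let Assumption \ref{ass:H} hold and let $0<\delta\le1$. There is a constant $C$, depending only on $\alpha$, $T$ and $\delta$, such that every free solution has the following properties.
\begin{itemize}
\item[(i)] For every Borel set $D\subset Q$ with $\capa(D)>0$,
\[
\|\vp(T)\|\le \exp\big(e^{C/\capa(D)}\big)\sup_D|\vp| .
\]
\item[(ii)] For every $\mu\ne0$ such that $\mu(B)\le\rho^{2+\delta}$ for all $\rho>0$ and all balls $B\subset\R^3$ of radius $\rho$,
\[
\|\vp(T)\|\le \exp\big(C\mu(Q)^{-1/\delta}\big)\int_Q|\vp|\df\mu .
\]
\item[(iii)] For every measurable set $D\subset Q$ with $|D|>0$,
\[
\|\vp(T)\|\le e^{C/|D|}\iint_D|\vp|\df z\df t .
\]
\end{itemize}
Each bound is of optimal order: if $C$ is replaced by a sufficiently small positive constant, it fails for some sets or measures with $\capa(D)$, $\mu(Q)$ or $|D|$, respectively, arbitrarily small.
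\end{theorem}

\begin{theorem}\label{thm:control}
Let Assumption \ref{ass:H} hold, and suppose that $\mu$ is not concentrated on a pluripolar set. There is a constant $C_\mu$ such that, for every $\vp^0\in L^2(\Omega)$, some control $f$ with compact support in $Q$ satisfies
\[
\|f\|_{L^\infty(\mu)}\le C_\mu\|\vp^0\|
\]
and steers the solution of \eqref{eq:main}, in the sense of Definition \ref{def:sol}, to $\vp(T)=0$. For the measures in Theorem \ref{thm:cost}(ii) one can take $C_\mu=\exp(C\mu(Q)^{-1/\delta})$ with $C=C(\alpha,T,\delta)$. For $\mu=\chi_D\df z\df t$ one can take $C_\mu=e^{C/|D|}$ with $C=C(\alpha,T)$.
\end{theorem}

The qualitative observability result does not depend on the cylindrical geometry.

\begin{theorem}\label{thm:general}
Let $\cO\subset\R^d$ be open, $d\ge1$, and let $\cB$ be a nonnegative self-adjoint operator in $L^2(\cO)$. Let $\cO_0\subset\cO$ be open and connected. Suppose that $\cB u=-\Div(B\nabla u)+qu$ in $\cO_0$ for all $u\in D(\cB)$, where $B$ and $q$ are real and analytic in $\cO_0$, and $B$ is symmetric and positive definite at each point of $\cO_0$. Suppose also that, for one nonempty open set $\omega\Subset\cO_0$ and some $C,p>0$,
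\begin{equation}\label{eq:opencost}
\|e^{-h\cB}u\|_{L^2(\cO)}\le e^{C/h^p}\|e^{-t\cB}u\|_{L^2(\omega\times(0,h))},\qquad 0<h\le1,\quad u\in L^2(\cO).
\end{equation}
Then, for every $T>0$, both parts of Theorem \ref{thm:obs} hold for $\vp(t)=e^{-t\cB}\vp^0$, with the norm of $L^2(\cO)$ and with $Q$ replaced by $\cO_0\times(0,T)\subset\CC^{d+1}$.
\end{theorem}

By \cite{Miller}, \eqref{eq:opencost} follows from a spectral inequality with growth $e^{C\la^\kappa}$, $\kappa<1$. Thus Theorem \ref{thm:general} applies to the Dirichlet heat equation in a smooth bounded domain. It also applies to the nonnegative operators of \cite{LW} with $\alpha<1$, in any region where their coefficients are analytic. We have not found the conclusion in the literature even for the heat equation. On the other hand, the theorem does not cover the rough potentials of \cite{WZ}, nor those sets in \cite{BM,HWW,Xie} that are pluripolar.

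Our proof uses neither density points nor telescoping series. Instead we bound the size of the whole set where $|\vp|\le e^{-M}\|\vp(T)\|$, in the spirit of Cartan's lemma. Its capacity is $O(1/\log M)$ and its Lebesgue measure is $O(1/M)$. Two ingredients are classical: the logarithmic convexity of $\|\vp(t)\|$ \cite{AN}, and the holomorphic extension of eigenfunctions and of their sums \cite{DF,AEWZ}.

The difficulty is that a solution of frequency $\la$ behaves like a polynomial of degree $\sqrt\la$ in space, but of degree $\la$ in time. The resulting loss is as large as the gain from dissipation. We therefore cut time into layers of width $\la^{-1/4}$, and on each layer we divide the solution by the exponential tangent to $\|\vp(t)\|$. By convexity, the degrees that remain add up to only $O(\la^{3/4})$ over all layers.

The paper is arranged as follows. Section \ref{S2} defines solutions and collects facts on plurisubharmonic functions. In Section \ref{S3} we separate variables and extend sums of eigenfunctions holomorphically across the degenerate boundary. Section \ref{S4} estimates the set where a solution is small. The four theorems are proved in Section \ref{S5}.

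\section{Preliminary results}\label{S2}

In this section we fix the functional setting and prove two estimates for sublevel sets.

\subsection{Solution spaces}

Let $H_0^1(\Omega;w)$ be the closure of $C_0^\infty(\Omega)$ for the norm
\[
\Big(\int_\Omega\big(|u|^2+|\partial_\theta u|^2+r^\alpha|\partial_ru|^2\big)\df z\Big)^{1/2}.
\]
Set $\cA u=-\Div(A\nabla u)$ on $D(\cA)=\{u\in H_0^1(\Omega;w):\Div(A\nabla u)\in L^2(\Omega)\}$. This is the Friedrichs realization. It is nonnegative and self-adjoint, and it encodes the boundary conditions in \eqref{eq:main}. The free solutions are $\vp(t)=e^{-t\cA}\vp^0$. Since $\cA$ is real, our observability inequalities for real data and for complex data are equivalent, up to a factor $2$. In the control problem we take the data to be real.

By interior elliptic regularity, $D(\cA)$ embeds continuously in $H^2_{\rm loc}(\Omega)\subset C(\Omega)$. This justifies the following definition.

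\begin{definition}\label{def:sol}
Let $f\in L^\infty(\mu)$ have compact support in $Q$. The solution of \eqref{eq:main} is the map $\vp:[0,T]\to D(\cA)'$ given by
\[
\langle\vp(t),u\rangle=\int_\Omega\vp^0\,e^{-t\cA}u\df z+\int_{\Omega\times(0,t]}f(z,s)\,\big(e^{-(t-s)\cA}u\big)(z)\df\mu(z,s),\qquad u\in D(\cA).
\]
\end{definition}

For $\mu=\chi_D\df z\df t$ this is Duhamel's formula for the usual weak solution.

\subsection{Pluripolar sets and capacity}

For a bounded domain $W\subset\CC^n$ and a Borel set $S\subset W$, the Bedford--Taylor capacity is
\[
\Capa(S,W)=\sup\Big\{\int_S(dd^cg)^n:\ g\text{ plurisubharmonic in }W,\ -1\le g\le0\Big\}.
\]
We use the following standard facts; see \cite{BT,GZ} and \cite[Chapter III]{Demailly}.
\begin{itemize}
\item[(P1)] The capacity is monotone and countably subadditive in $S$, and finite if $S\Subset W$. It is unchanged when an invertible complex affine map is applied to both $S$ and $W$. If $S\subset W'\subset W$, then $\Capa(S,W)\le\Capa(S,W')$.
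\item[(P2)] If $W$ is a ball, a compact set $S\subset W$ with $\Capa(S,W)=0$ is pluripolar. Countable unions of pluripolar sets are pluripolar. Pluripolarity is a local property (Josefson's theorem), and is therefore preserved by local biholomorphisms.
\item[(P3)] (Chern--Levine--Nirenberg inequality.) Let $S$ be compact and $W'$ open, with $S\subset W'\Subset W$. There is a constant $C$ such that $\int_S|v|(dd^cg)^n\le C\|v\|_{L^1(W')}$ for all plurisubharmonic $v,g$ in $W$ with $-1\le g\le0$.
\end{itemize}

\begin{notation}\label{not:P}
For $n\ge2$ put $I=[-1,1]$, $R=13\sqrt n$ and $\DD_\rho=\{\zeta\in\CC:|\zeta|<\rho\}$. Let $\cP_n$ be the class of plurisubharmonic functions $v$ on $\DD_R^n$ such that
\[
v\le0\quad\text{on }\DD_R^n,\qquad\max_{I^n}v\ge-1 .
\]
From now on $W\subset\CC^n$ is the open ball with center $0$ and radius $nR+T$. For equation \eqref{eq:main} we take $n=3$ and set
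\begin{equation}\label{eq:capD}
x(z)=(\theta/\pi,\,r^{2-\alpha})\in I^2,\qquad X(z,t)=(x(z),t),\qquad\capa(D)=\Capa(X(D),W).
\end{equation}
\end{notation}

\begin{lemma}\label{lem:cap}
There is $C=C(n)$ such that, for all $v\in\cP_n$ and $K>0$,
\[
\Capa\big(I^n\cap\{v\le-K\},\DD_R^n\big)\le C/K .
\]
\end{lemma}

\begin{proof}
Choose $x_0\in I^n$ with $v(x_0)\ge-1$. The sub-mean value inequality on $x_0+\DD_3^n\supset\DD_2^n$ gives $\|v\|_{L^1(\DD_2^n)}\le C$. Now apply (P3) and Chebyshev's inequality.
\end{proof}

\subsection{Hausdorff content of sublevel sets}

For $S\subset\R^n$, let $\cH^s_\infty(S)$ be the infimum of $\sum_i\rho_i^s$ over all countable covers of $S$ by balls of radii $\rho_i$. We call a measure \emph{$s$-Frostman} if it gives mass at most $\rho^s$ to every ball of radius $\rho$. Such a measure gives mass at most $\cH^s_\infty(S)$ to a Borel set $S$. Conversely, by Frostman's lemma \cite[Theorem 8.8]{Mattila}, a bounded Borel set $S$ carries an $s$-Frostman measure of mass at least $c\,\cH^s_\infty(S)$, with $c=c(n)$ for $0<s\le n$.

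The next lemma is an estimate of Cartan type. Versions for analytic functions, and the idea of reducing to one variable by slicing, are known; see \cite{Malinnikova,GLMO,HWW,Xie}. We prove the form that we need.

\begin{lemma}\label{lem:content}
Let $0<\delta\le1$. There are $C,c>0$, depending only on $n$ and $\delta$, such that for all $v\in\cP_n$ and $K\ge0$,
\[
\cH_\infty^{n-1+\delta}\big(I^n\cap\{v\le-K\}\big)\le Ce^{-cK}.
\]
\end{lemma}

\begin{proof}
Put $b=3\sqrt n$. We first work on a line. Let $x_0\in I^n$ satisfy $v(x_0)\ge-1$, and let $\mathbf e\in\R^n$ be a unit vector. The function $g(\zeta)=v(x_0+\zeta\mathbf e)$ is subharmonic and nonpositive near $\overline{\DD_{4b}}$, and $g(0)\ge-1$. By the Poisson--Jensen formula, its Riesz measure has mass at most $1/\log2<2$ in $\DD_{2b}$.

In that disc, $-g$ is the sum of the Green potential of this measure and a nonnegative harmonic function. The harmonic function is at most $1$ at the origin, hence at most $3$ on $\overline{\DD_b}$ by Harnack's inequality. For $0\le s\le b$ and $\zeta\in\DD_{2b}$, the Green function is at most $\log(3b/|s-\zeta|)$, which is nonnegative. Therefore, for some probability measure $\eta$ on $\DD_{2b}$,
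\[
-g(s)\le3+2\int\log\frac{3b}{|s-\zeta|}\df\eta(\zeta),\qquad 0\le s\le b.
\]
Jensen's inequality gives $e^{-\delta g(s)/16}\le C\int|s-\zeta|^{-\delta/8}\df\eta(\zeta)$.

For a bounded function $F\ge0$ on $(0,b)$, set
\[
J(F)=\int_0^b\!\!\int_0^bF(s)F(s')|s-s'|^{-\delta/2}\df s\df s' .
\]
The integral of $F$ over $\{s:|s-\zeta|<\rho\}$ is at most $(2\rho)^{\delta/4}J(F)^{1/2}$. Summing over $\rho=3b\,2^{-k}$, $k\ge0$, we find $\int_0^bF(s)|s-\zeta|^{-\delta/8}\df s\le CJ(F)^{1/2}$. Hence
\begin{equation}\label{eq:line}
\int_0^be^{-\delta v(x_0+s\mathbf e)/16}F(s)\df s\le CJ(F)^{1/2}.
\end{equation}

Taking $F=1$ and using polar coordinates, we get $\int_{I^n}e^{-\delta v/16}\df x\le C$. So there is $C_1=C_1(n,\delta)\ge1$ such that $P=I^n\cap\{v\ge-C_1\}$ has Lebesgue measure at least $1$. Inequality \eqref{eq:line} applies to $v/C_1$ at every $x_0\in P$. Put $c=\delta/(16C_1)$.

Now let $\mu$ be an $(n-1+\delta)$-Frostman measure on $I^n$, and let $F_\varepsilon$ be its convolution with a standard mollifier of radius $\varepsilon<1$. Then $F_\varepsilon\df x$ is also $(n-1+\delta)$-Frostman, and its support lies within distance $b$ of every point of $I^n$. For $x_0\in P$, polar coordinates, \eqref{eq:line} and the Cauchy--Schwarz inequality yield
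\[
\Big(\int e^{-cv}F_\varepsilon\df x\Big)^2\le C\int_{S^{n-1}}J\big(s\mapsto F_\varepsilon(x_0+s\mathbf e)\big)\df\mathbf e .
\]
Integrate over $x_0\in P$, enlarge $P$ to $\R^n$ on the right, and substitute $x=x_0+s\mathbf e$, $x'=x_0+s'\mathbf e$. This gives
\[
\Big(\int e^{-cv}F_\varepsilon\df x\Big)^2\le C\iint\frac{F_\varepsilon(x)F_\varepsilon(x')}{|x-x'|^{n-1+\delta/2}}\df x\df x'\le C,
\]
where the last bound follows from the Frostman condition. Since $e^{-cv}$ is lower semicontinuous, letting $\varepsilon\to0$ gives $\int e^{-cv}\df\mu\le C$. Thus $\mu(\{v\le-K\})\le Ce^{-cK}$, and Frostman's lemma finishes the proof.
\end{proof}

\begin{remark}\label{rem:example}
A product of non-polar subsets of $\CC$ is not pluripolar, as one sees by freeing one variable at a time. In particular a real cube is not pluripolar. Lemma \ref{lem:content} then shows that pluripolar subsets of $\R^n$ have Hausdorff dimension at most $n-1$.

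Non-pluripolar sets can be much thinner. Let
\[
\Gamma=\Big\{\sum_{k\ge1}\epsilon_k8^{-k^2}:\epsilon_k\in\{0,1\}\Big\}.
\]
The coin-tossing measure on $\Gamma$ has finite logarithmic energy, because $\sum_kk^22^{-k}<\infty$. It therefore vanishes on polar sets. By Fubini's theorem and induction on the number of factors, the product measure on $\Gamma^3$ vanishes on pluripolar sets. Consider the image of $\Gamma^3$ under an invertible affine map,
\[
D=\Big\{\Big(y_1,\ \tfrac12+y_2,\ \tfrac T2(1+y_1+2y_2+4y_3)\Big):y\in\Gamma^3\Big\}\subset Q .
\]
The set $D$ and the image measure satisfy the hypotheses of Theorems \ref{thm:obs} and \ref{thm:control}. For every $k$, the set $D$ is covered by $8^k$ balls of radius $C8^{-k^2}$, so it has Hausdorff dimension zero. The digits of $y_1+2y_2+4y_3$ in base $8$ determine $y$, so $D$ has at most one point at each time.
\end{remark}

\section{Separation of variables}\label{S3}

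In this section we show that, after multiplication by a power of $r$, sums of eigenfunctions of $\cA$ are entire functions of $x(z)$. The radial eigenfunctions are Bessel functions, as is well known; see for instance \cite{Gueye}. We need only their power series. Put
\[
\gamma=\max\{1-\alpha,0\},\qquad\nu=\frac{|1-\alpha|}{2-\alpha},\qquad
G(\zeta)=\sum_{k\ge0}\frac{(-\zeta)^k}{(2-\alpha)^{2k}\,k!\,(\nu+1)\cdots(\nu+k)} .
\]
The function $G$ is entire, $G(0)=1$, and
\begin{equation}\label{eq:G}
|G(\zeta)|\le\exp\big(2|\zeta|^{1/2}/(2-\alpha)\big).
\end{equation}

\begin{lemma}\label{lem:radial}
The Friedrichs realization of $-\partial_r(r^\alpha\partial_r)$ in $L^2(0,1)$ has an orthonormal basis of eigenfunctions
\[
\Phi_j(r)=a_j\,r^\gamma G(\la_jr^{2-\alpha}),
\]
with eigenvalues $\la_j>0$. There is $C=C(\alpha)$ such that, for $\la\ge1$, at most $C\sqrt\la$ indices $j$ satisfy $\la_j\le\la$, and $|a_j|\le C\la^C$ for these indices.
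\end{lemma}

\begin{proof}
Every $u$ in the form domain vanishes at $r=1$, vanishes at $r=0$ if $\alpha<1$, and satisfies
\[
|u(r)|^2\le\Big(\int_r^1s^{-\alpha}\df s\Big)\int_0^1s^\alpha|u'|^2\df s .
\]
The first factor is integrable in $r$ because $\alpha<2$. By the Arzel\`a--Ascoli theorem and dominated convergence, the form domain embeds compactly in $L^2(0,1)$. So the spectrum is discrete and positive.

Termwise differentiation shows that $\Phi=r^\gamma G(\la_jr^{2-\alpha})$ solves $-(r^\alpha\Phi')'=\la_j\Phi$. Near $0$ a second solution is $\Psi=\Phi\int_r^{r_0}s^{-\alpha}\Phi^{-2}\df s$, with $r_0$ small. Let $r\to0$. If $\alpha<1$, then $\Phi\to0$ and $\Psi\to1/(1-\alpha)$. If $\alpha\ge1$, then $r^\alpha\Phi'\to0$ and $r^\alpha\Psi'\to-1$, so any solution with a nonzero $\Psi$-component has infinite energy. In both cases an eigenfunction must be a multiple of $\Phi$.

Hence the eigenvalues are simple, and $G(\la_j)=0$. Jensen's formula and \eqref{eq:G} bound their number. Finally, if $\la_j\le\la$, then $G(\la_jr^{2-\alpha})\ge1/2$ for $r^{2-\alpha}\le c/\la$. Since $\Phi_j$ is normalized, this gives the bound for $a_j$.
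\end{proof}

The functions $(2\pi)^{-1/2}e^{il\theta}\Phi_j(r)$, $l\in\mathbb Z$, form an orthonormal basis of $L^2(\Omega)$. They belong to $H_0^1(\Omega;w)$ and are eigenfunctions of $\cA$, with eigenvalues $l^2+\la_j$. For a finite sum $u=\sum u_{lj}e^{il\theta}\Phi_j(r)$, define the entire functions
\[
V(x)=\sum u_{lj}\,a_j\,e^{i\pi lx_1}G(\la_jx_2),\qquad(\cE u)(x)=x_2V(x),\qquad x\in\CC^2 .
\]
Then
\begin{equation}\label{eq:Eu}
u(z)=r^\gamma V(x(z)),\qquad(\cE u)(x(z))=r^{2-\alpha-\gamma}u(z),\qquad0<2-\alpha-\gamma\le1 .
\end{equation}

\begin{proposition}\label{prop:ext}
There is $c_0=c_0(\alpha)\ge1$ with the following property. If $\la\ge1$ and $u$ is a sum of eigenfunctions of $\cA$ with eigenvalues at most $\la$, then
\[
\sup_{\DD_R^2}|\cE u|\le e^{c_0\sqrt\la}\|u\|,\qquad\|u\|\le e^{c_0\sqrt\la}\max_{I^2}|\cE u| .
\]
\end{proposition}

\begin{proof}
The sum has at most $C\la$ terms, and $|u_{lj}|\le\|u\|$. By Lemma \ref{lem:radial} and \eqref{eq:G}, $|V|\le e^{C_1\sqrt\la}\|u\|$ on $\DD_R^2$, with $C_1=C_1(\alpha)$. This gives the first inequality. For the second, split $\Omega$ at $r=\varepsilon$ and use \eqref{eq:Eu}:
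\[
\|u\|^2\le2\pi\varepsilon\,e^{2C_1\sqrt\la}\|u\|^2+2\pi\varepsilon^{-2}\max_{I^2}|\cE u|^2 .
\]
It remains to take $\varepsilon=e^{-2C_1\sqrt\la}/(4\pi)$.
\end{proof}

We also need Lemma \ref{lem:content} in the original variables, on a thin time layer.

\begin{lemma}\label{lem:layercontent}
Let $0<\delta\le1$. There are $C,c>0$, depending only on $\alpha$ and $\delta$, such that for $v\in\cP_3$, $K\ge0$, $s\in\R$ and $0<\sigma\le1$,
\[
\cH_\infty^{2+\delta}\big(\{(z,s+\sigma\xi):z\in\Omega,\ \xi\in I,\ v(x(z),\xi)\le-K\}\big)\le C\sigma^\delta e^{-cK}.
\]
\end{lemma}

\begin{proof}
Suppose first that $\sigma=1$, and let $0<\varepsilon\le1$. The part of the set where $r\le\varepsilon$ is covered by $C\varepsilon^{-2}$ balls of radius $\varepsilon$. On the image of $\{r\ge\varepsilon\}$, the inverse of $z\mapsto x(z)$ has Lipschitz constant at most $C/\varepsilon$. By Lemma \ref{lem:content}, the content is therefore at most $C\varepsilon^\delta+C\varepsilon^{-3}e^{-cK}$. The choice $\varepsilon=e^{-cK/4}$ proves the claim, with a smaller $c$.

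For general $\sigma$, compress the time variable by the factor $\sigma$. The image of a ball of radius $\rho$ is covered by $C\sigma^{-2}$ balls of radius $\sigma\rho$. So the content is multiplied by at most $C\sigma^\delta$.
\end{proof}

\section{Estimates for the set where a solution is small}\label{S4}

This section contains the main argument. We give it in an abstract form, which covers both equation \eqref{eq:main} and Theorem \ref{thm:general}.

\begin{assumption}\label{ass:abs}
Let $\cA$ be a nonnegative self-adjoint operator in a complex Hilbert space with norm $\|\cdot\|$. Let $\Pi_\la$ be its spectral projector on $[0,\la]$, with range $H_\la$. Let $d\ge1$, $n=d+1$, $\kappa\in(0,1)$ and $c_0\ge1$. We are given a linear map $\cE$ from $\bigcup_\la H_\la$ to the holomorphic functions on $\DD_R^d$ such that, for $\la\ge1$ and $u\in H_\la$,
\begin{align}
\sup_{\DD_R^d}|\cE u|&\le e^{c_0\la^\kappa}\|u\|,\label{eq:H1}\\
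\|u\|&\le e^{c_0\la^\kappa}\max_{0\le t\le\la^{\kappa-1}}\ \max_{I^d}|\cE e^{-t\cA}u| .\label{eq:H2}
\end{align}
\end{assumption}

By Proposition \ref{prop:ext}, the operator in \eqref{eq:main} satisfies this assumption with $d=2$ and $\kappa=1/2$.

\begin{notation}\label{not:U}
Fix $\vp^0\ne0$, and let $\vp(t)=e^{-t\cA}\vp^0$ for $\re t>0$. Define
\[
U(x,t)=\lim_{\la\to\infty}\big(\cE\Pi_\la\vp(t)\big)(x).
\]
By \eqref{eq:H1}, the part of the spectrum in $(j,j+1]$ contributes at most $e^{c_0(j+1)^\kappa-j\re t}\|\vp^0\|$. So the limit is locally uniform, and $U$ is holomorphic on $\DD_R^d\times\{\re t>0\}$. For real $t>0$ and $\la\ge1$ put
\[
m(t)=\log\|\vp(t)\|,\qquad N(t)=-m'(t),\qquad\tau_\la=\min\big\{T,\ \inf\{t>0:N(t)\le\la\}\big\},
\]
with $\inf\emptyset=\infty$. For $M>0$ put
\[
Z_M=\big\{(x,t)\in I^d\times(0,T):|U(x,t)|\le e^{-M}\|\vp(T)\|\big\}.
\]
\end{notation}

By the spectral theorem and H\"older's inequality, $m$ is smooth, convex and nonincreasing. Thus $N$ is nonnegative and nonincreasing, and $\tau_\la$ decreases to $0$ as $\la\to\infty$. If $\tau_\la<T$, then $N\le\la$ on $(\tau_\la,\infty)$. In all cases $N>\la$ on $(0,\tau_\la)$, so that $m(t)\ge m(T)+\la(\tau_\la-t)_+$ for $0<t<T$. Consequently, for every $\la\ge1$,
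\begin{equation}\label{eq:gain}
\log|U(x,t)|-m(t)\le-M-\la(\tau_\la-t)_+,\qquad(x,t)\in Z_M .
\end{equation}

\subsection{The solution on a thin time layer}

Put $c_1=12c_0$.

\begin{lemma}\label{lem:twosided}
Let $\la\ge1$, $\tau_\la<T$ and $s\ge\tau_\la+c_1\la^{\kappa-1}$. Then
\[
\log|U(x,t)|\le m(s)+c_1\la^\kappa\qquad\text{for }x\in\DD_R^d,\ \re t\ge s .
\]
Moreover, there are $x_*\in I^d$ and $s_*\in[s,s+\la^{\kappa-1}]$ with $\log|U(x_*,s_*)|\ge m(s)-c_1\la^\kappa$.
\end{lemma}

\begin{proof}
Write $h=c_1\la^{\kappa-1}$ and $y=c_0\la^\kappa\ge1$, so that $h\la=12y$. Since $N\le\la$ on $(s-h,s)$, we have $\|\vp(s-h)\|\le e^{m(s)+h\la}$. Hence, for $\re t\ge s$ and $j\ge1$,
\begin{equation}\label{eq:tail}
\|(1-\Pi_{2^j\la})\vp(t)\|\le e^{-2^jh\la}\|\vp(s-h)\|\le e^{m(s)-6\cdot2^jy}.
\end{equation}
Apply \eqref{eq:H1} to each $(\Pi_{2^{j+1}\la}-\Pi_{2^j\la})\vp(t)$ and sum. For $\re t\ge s$ this gives
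\begin{equation}\label{eq:rest}
\sup_{\DD_R^d}\big|U(\cdot,t)-\cE\Pi_{2\la}\vp(t)\big|\le e^{m(s)}\sum_{j\ge1}e^{2^{j+1}y-6\cdot2^jy}\le2e^{m(s)-8y}.
\end{equation}
Also $|\cE\Pi_{2\la}\vp(t)|\le e^{m(s)+2y}$ by \eqref{eq:H1}. The upper bound follows.

By \eqref{eq:tail} with $j=1$, we have $\|\Pi_{2\la}\vp(s)\|\ge e^{m(s)}/2$. So \eqref{eq:H2} provides $x_*\in I^d$ and $s_*\in[s,s+(2\la)^{\kappa-1}]$ with $|(\cE\Pi_{2\la}\vp(s_*))(x_*)|\ge e^{m(s)-2y}/2$. The lower bound follows from \eqref{eq:rest}, because $\frac12e^{-2y}-2e^{-8y}\ge e^{-12y}$.
\end{proof}

In the next lemma we remove the tangent exponential. As a result, $L$ involves only the oscillation of $N$ on the layer, and not its size.

\begin{lemma}\label{lem:layer}
Let $\la\ge1$, $\tau_\la<T$, $\sigma\ge\la^{\kappa-1}$ and $s\ge\tau_\la+(c_1+R)\sigma$. Put
\[
L=c_1\la^\kappa+R\sigma\big(N(s-R\sigma)-N(s+R\sigma)\big).
\]
There is $v\in\cP_n$ such that
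\[
2L\,v(x,\xi)\le\log|U(x,s+\sigma\xi)|-m(s+\sigma\xi),\qquad(x,\xi)\in I^d\times I .
\]
\end{lemma}

\begin{proof}
Let $\ell(t)=m(s)-N(s)(t-s)$. Since $N$ is nonincreasing,
\begin{equation}\label{eq:tangent}
0\le m(t)-\ell(t)=\int_s^t\big(N(s)-N(t')\big)\df t'\le L-c_1\la^\kappa,\qquad|t-s|\le R\sigma .
\end{equation}
Define the plurisubharmonic function
\[
v(x,\xi)=\frac{\log|U(x,s+\sigma\xi)|-\ell(s+\sigma\re\xi)-L}{2L},\qquad(x,\xi)\in\DD_R^n .
\]
Lemma \ref{lem:twosided} applies at each time $s+\sigma\re\xi$. Together with \eqref{eq:tangent}, it gives $v\le0$. Next apply Lemma \ref{lem:twosided} at time $s$, and put $\xi_*=(s_*-s)/\sigma\in[0,1]$. Since $\ell(s_*)\le m(s)$, we get $v(x_*,\xi_*)\ge-(c_1\la^\kappa+L)/(2L)\ge-1$. Thus $v\in\cP_n$. The stated inequality holds because $\ell+L\ge m$ by \eqref{eq:tangent}.
\end{proof}

\subsection{Capacity estimate}

\begin{theorem}\label{thm:capZ}
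Under Assumption \ref{ass:abs}, there are constants $C$ and $M_0\ge2$, depending only on $d$, $\kappa$, $c_0$ and $T$, such that for all $\vp^0\ne0$,
\[
\Capa(Z_M,W)\le\frac C{\log M},\qquad M\ge M_0 .
\]
\end{theorem}

\begin{proof}
If $0\le s\le T$ and $0<\sigma\le1$, the map $(x,\xi)\mapsto(x,s+\sigma\xi)$ sends $\DD_R^n$ into $W$. By (P1) and Lemma \ref{lem:cap}, for $v\in\cP_n$ and $K>0$,
\begin{equation}\label{eq:scaledcap}
\Capa\big(\{(x,s+\sigma\xi):(x,\xi)\in I^n,\ v(x,\xi)\le-K\},W\big)\le C/K .
\end{equation}
In particular, the choice $\sigma=1$ and $v=\log(|\xi|/R)/\log R$ gives
\begin{equation}\label{eq:thin}
\Capa\big(I^d\times[s-h,s+h],W\big)\le\frac C{\log(1/h)},\qquad0<h<1 .
\end{equation}
Put $\beta=(1-\kappa)/2$ and $c_2=c_1+R$.

\smallskip
\emph{Step 1: times at which $N\le\la$.} For $\la\ge1$ and $K>0$ let
\[
Y(\la,K)=\big\{(x,t):x\in I^d,\ \tau_\la+c_2\la^{-\beta}\le t<T,\ \log|U(x,t)|-m(t)\le-K\big\}.
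\]
We claim that
\begin{equation}\label{eq:Y}
\Capa(Y(\la,K),W)\le C\la^{1-\beta}/K .
\end{equation}
We may assume that the set is nonempty, so $\tau_\la<T$. Let $\sigma=\la^{-\beta}$, so that $\la^{\kappa-1}=\sigma^2\le\sigma\le1$. Consider those points $s_i=\tau_\la+(c_2+i)\sigma$, $i\ge0$, that lie below $T$. There are at most $T/\sigma$ of them, and the layers $\{|t-s_i|\le\sigma\}$ cover $Y(\la,K)$.

Lemma \ref{lem:layer} at $s_i$ gives a number $L_i$ and a function $v_i\in\cP_n$. If $(x,s_i+\sigma\xi)\in Y(\la,K)$ with $\xi\in I$, then $v_i(x,\xi)\le-K/(2L_i)$. By \eqref{eq:scaledcap} and subadditivity,
\[
\Capa(Y(\la,K),W)\le\frac CK\sum_iL_i .
\]
The intervals $(s_i-R\sigma,s_i+R\sigma)$ cover no point more than $2R+1$ times. They lie in $(\tau_\la,\infty)$, where $N$ is monotone with values in $[0,\la]$. Therefore
\[
\sum_iL_i\le\frac{c_1T\la^\kappa}\sigma+R(2R+1)\sigma\la=C\la^{1-\beta},
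\]
since $\kappa+\beta=1-\beta$. This proves \eqref{eq:Y}.

\smallskip
\emph{Step 2: summation over frequencies.} For $k\ge0$ set
\[
\Lambda_k=M^{(1+\beta/2)^k},\qquad t_k=\tau_{\Lambda_k},\qquad h_k=c_2\Lambda_k^{-\beta/4}.
\]
Choose $M_0$ so large that $h_k\le\Lambda_k^{-\beta/8}$ for all $k$ whenever $M\ge M_0$. By \eqref{eq:thin}, the union of the layers $I^d\times[t_k-h_k,t_k+h_k]$ has capacity at most
\[
\sum_{k\ge0}\frac C{\log\Lambda_k}\le\frac C{\log M}.
\]

Let $(x,t)\in Z_M$ lie outside these layers. If $t>t_0$, then $t>t_0+h_0$, and $(x,t)\in Y(M,M)$ by \eqref{eq:gain}. Otherwise, since $t_k$ decreases to $0$, there is $k$ such that
\[
t_{k+1}+h_{k+1}<t<t_k-h_k .
\]
Then \eqref{eq:gain} with $\la=\Lambda_k$ gives $\log|U(x,t)|-m(t)\le-\Lambda_kh_k\le-\Lambda_k^{1-\beta/4}$. Hence $(x,t)\in Y(\Lambda_{k+1},\Lambda_k^{1-\beta/4})$. We have $\Lambda_{k+1}^{1-\beta}\le\Lambda_k^{1-\beta/2}$, because $(1+\beta/2)(1-\beta)\le1-\beta/2$. So \eqref{eq:Y} yields
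\[
\Capa(Z_M,W)\le\frac C{\log M}+CM^{-\beta}+C\sum_{k\ge0}\Lambda_k^{-\beta/4}\le\frac C{\log M}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:polar}
Under Assumption \ref{ass:abs}, let $\vp_j$ be solutions with $\|\vp_j(T)\|\to\infty$, and let $U_j$ be the associated functions. Then the set
\[
\{(x,t)\in I^d\times(0,T):|U_j(x,t)|\le1\text{ for all }j\}
\]
is pluripolar.
\end{corollary}

\begin{proof}
For large $j$, this set is contained in the set $Z_M$ of $\vp_j$, with $M=\log\|\vp_j(T)\|$. By Theorem \ref{thm:capZ} it has zero capacity. It is a countable union of compact sets, so (P2) applies.
\end{proof}

\subsection{Hausdorff content estimate}

We return to equation \eqref{eq:main}, for which $d=2$ and $\kappa=1/2$. Passing to the limit in \eqref{eq:Eu}, we obtain
\begin{equation}\label{eq:Uphi}
|U(X(z,t))|=r^{2-\alpha-\gamma}|\vp(z,t)|\le|\vp(z,t)|,\qquad(z,t)\in Q .
\end{equation}
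Thus the set
\[
S_M=\{(z,t)\in Q:|\vp(z,t)|\le e^{-M}\|\vp(T)\|\}
\]
satisfies $X(S_M)\subset Z_M$.

\begin{theorem}\label{thm:contS}
Let Assumption \ref{ass:H} hold and let $0<\delta\le1$. There is $C=C(\alpha,T,\delta)$ such that, for every nonzero free solution and every $M>0$,
\[
\cH^{2+\delta}_\infty(S_M)\le CM^{-\delta}.
\]
\end{theorem}

\begin{proof}
Put $c_3=c_1+R+T$ and $b_k=\tau_{4^k}+c_32^{-k}$ for $k\ge0$. Then $b_0>T$, and $b_k$ decreases to $0$. For $k\ge1$ and $j\ge0$ let $s_{kj}=b_{k-1}-j2^{-k}$. Call the pair $(k,j)$ admissible if $b_k<T$ and $s_{kj}>b_k$. Every $t\in(0,T)$ lies in some interval $(b_k,b_{k-1}]$. Hence it lies in $(s_{kj}-2^{-k},s_{kj}]$ for some admissible pair.

Fix an admissible pair. Lemma \ref{lem:layer} applies with $\la=4^k$, $\sigma=2^{-k}$ and $s=s_{kj}$. It gives a function $v\in\cP_3$ and a number $L\le(c_1+R)2^k$. Let $(z,t)\in S_M$, with $t=s_{kj}+2^{-k}\xi$ and $-1<\xi\le0$. Since $\tau_{4^{k-1}}=b_{k-1}-2c_32^{-k}$, we have
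\[
\tau_{4^{k-1}}-t\ge(j-2c_3)2^{-k}.
\]
Using \eqref{eq:gain} with $\la=4^{k-1}$, we find
\[
v(x(z),\xi)\le-\frac{M+2^{k-2}(j-2c_3)_+}{2L}\le-c\big(2^{-k}M+(j-2c_3)_+\big).
\]
Now apply Lemma \ref{lem:layercontent} and sum over the admissible pairs:
\[
\cH^{2+\delta}_\infty(S_M)\le C\sum_{k\ge1}2^{-k\delta}e^{-c2^{-k}M}\sum_{j\ge0}e^{-c(j-2c_3)_+}
\le CM^{-\delta}\sum_{k\in\mathbb Z}(2^{-k}M)^\delta e^{-c2^{-k}M}.
\]
The last sum is bounded uniformly in $M>0$.
\end{proof}

\section{Observability and controllability on non-pluripolar subsets}\label{S5}

In this section we deduce the main theorems from the estimates of Section \ref{S4}.

\begin{proof}[Proof of Theorem \ref{thm:obs}]
Near each point of $Q$, the map $X$ extends to a local biholomorphism. So Corollary \ref{cor:polar}, \eqref{eq:Uphi} and (P2) give the following statement about free solutions:
\begin{equation}\label{eq:key}
\text{if }\|\vp_j(T)\|\to\infty,\text{ then }\ \Big\{(z,t)\in Q:\sup_j|\vp_j(z,t)|\le1\Big\}\ \text{ is pluripolar.}
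\end{equation}

Suppose that the inequality in (i) fails for every $C$. By homogeneity there are free solutions with $\|\vp_j(T)\|=j$ and $\sup_D|\vp_j|\le1$. By \eqref{eq:key}, $D$ is pluripolar. This proves (i).

Suppose that the inequality in (ii) fails for every $C$. Then there are free solutions with $\|\vp_j(T)\|=j$ and $\int_Q|\vp_j|\df\mu\le2^{-j}$. It follows that $\vp_j\to0$ $\mu$-almost everywhere. Hence $\mu$ is concentrated on
\[
\bigcup_{J\ge1}\Big\{\sup_{j\ge J}|\vp_j|\le1\Big\},
\]
which is pluripolar by \eqref{eq:key} and (P2). This proves (ii).
\end{proof}

\subsection{The observability constant}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
We may assume that $\vp^0\ne0$.

(i) With the constants of Theorem \ref{thm:capZ}, take $M=\max\{M_0,e^{2C/\capa(D)}\}$. Then $X(D)$ is not contained in $Z_M$, so $D$ is not contained in $S_M$. This means that $\|\vp(T)\|\le e^M\sup_D|\vp|$. Since $\capa(D)\le\capa(Q)<\infty$, the number $M_0$ can be absorbed by increasing $C$.

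(ii) With the constant of Theorem \ref{thm:contS}, take $M=(2C/\mu(Q))^{1/\delta}$. Then $\mu(S_M)\le\mu(Q)/2$, and so
\[
\int_Q|\vp|\df\mu\ge\tfrac12\mu(Q)\,e^{-M}\|\vp(T)\| .
\]
Since $\mu(Q)\le\cH^{2+\delta}_\infty(Q)<\infty$ and $\delta\le1$, we have $2/\mu(Q)\le\exp(C\mu(Q)^{-1/\delta})$. This proves (ii).

(iii) Apply (ii) with $\delta=1$ and $\mu=\frac3{4\pi}\chi_D\df z\df t$.

\smallskip
It remains to prove optimality. For small $h>0$ let
\[
D_h=[0,1]\times[\tfrac14,\tfrac12]\times[T-2h,T-h].
\]
We construct a free solution $\vp\ne0$ such that
\begin{equation}\label{eq:lower}
\|\vp(T)\|\ge e^{c/h}\sup_{D_h}|\vp| .
\end{equation}
We use the Davies--Gaffney argument \cite{Davies}. Fix a real function $u$ with $\|u\|=1$ that vanishes for $r<3/4$. Put $y(t)=e^{-t\cA}u$ and $\psi=(3/4-r)_+$. Since $A\nabla\psi\cdot\nabla\psi\le1$, testing the equation with $e^{2s\psi}y$ gives, for $s>0$,
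\[
\frac{\mathrm d}{\mathrm dt}\|e^{s\psi}y\|^2\le2s^2\|e^{s\psi}y\|^2 .
\]
Hence $\|y(t)\|_{L^2(\{r<5/8\})}\le e^{s^2t-s/8}$, which equals $e^{-1/(256t)}$ for $s=1/(16t)$.

The range of $e^{-(T-3h)\cA}$ is dense, so there is a free solution with $\|\vp(T-3h)-u\|\le e^{-1/h}$. For small $h$ it satisfies
\[
\|\vp(T)\|\ge\|e^{-T\cA}u\|-e^{-1/h}\ge c,\qquad\sup_{T-3h\le t\le T}\|\vp(t)\|_{L^2(\{r<5/8\})}\le2e^{-c/h}.
\]
The equation is uniformly parabolic in $\{r>1/8\}$. For $(z,t)\in D_h$, the interior $L^2$--$L^\infty$ estimate on $B(z,\sqrt h)\times(t-h,t)$ gives $|\vp(z,t)|\le Ch^{-1}e^{-c/h}$. This proves \eqref{eq:lower} for small $h$, with a smaller $c$.

Next we compute the size of $D_h$. We have $|D_h|=h/4$. A ball of radius $\rho$ meets $D_h$ in a set of volume at most $C\rho^2\min\{\rho,h\}\le C\rho^{2+\delta}h^{1-\delta}$. So, for a small fixed $c$, the measure $\mu_h=ch^{\delta-1}\chi_{D_h}\df z\df t$ is $(2+\delta)$-Frostman, and its mass is $ch^\delta/4$. Together with \eqref{eq:lower}, this proves the optimality of (ii) and (iii).

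Finally, $X(D_h)=J_1\times J_2\times J_3$ is a product of compact intervals. Let $g_i$ be the Green function of $\CC\setminus J_i$ with pole at infinity, extended by zero on $J_i$, and let $m_i$ be its supremum on $\DD_{3R+T}$. Then $m_1,m_2\le C$ and $m_3\le C\log(1/h)$. The function
\[
g(\zeta)=-1+\frac13\sum_{i=1}^3\frac{g_i(\zeta_i)}{m_i}
\]
is plurisubharmonic and takes values in $[-1,0]$ on $W$. The measure $(dd^cg)^3$ equals $c\,(m_1m_2m_3)^{-1}$ times the product of the equilibrium probability measures of the $J_i$. With \eqref{eq:thin}, this gives
\[
\frac c{\log(1/h)}\le\capa(D_h)\le\frac C{\log(1/h)} .
\]
So \eqref{eq:lower} proves the optimality of (i) as well.
\end{proof}

\subsection{Controllability on non-pluripolar sets}

The passage to controllability is the usual duality argument, as in \cite{AEWZ,YGGS}.

\begin{proof}[Proof of Theorem \ref{thm:control}]
By (P2), there is a compact set $F\subset Q$ such that $\mu|_F$ is not concentrated on a pluripolar set. The reflection $t\mapsto T-t$ preserves this property. For $u\in L^2(\Omega)$ put $\psi_u(t)=e^{-(T-t)\cA}u$; this function is continuous on $F$. Theorem \ref{thm:obs}(ii), applied to the reflected measure, gives
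\begin{equation}\label{eq:adj}
\|e^{-T\cA}u\|\le C_\mu\int_F|\psi_u|\df\mu .
\end{equation}
Hence $\psi_u|_F\mapsto-\int_\Omega\vp^0e^{-T\cA}u\df z$ is a well-defined linear functional on a subspace of $L^1(F,\mu)$, with norm at most $C_\mu\|\vp^0\|$. By the Hahn--Banach theorem, it is represented by some $f\in L^\infty(F,\mu)$ with the same bound. Extend $f$ by zero. Definition \ref{def:sol} then gives $\langle\vp(T),u\rangle=0$ for all $u\in D(\cA)$.

For the explicit values of $C_\mu$, choose $F$ with $\mu(F)\ge\mu(Q)/2$, and obtain \eqref{eq:adj} from Theorem \ref{thm:cost}(ii) or (iii).
\end{proof}

\subsection{Other operators and domains}

\begin{proof}[Proof of Theorem \ref{thm:general}]
In this proof $\|\cdot\|$ is the norm of $L^2(\cO)$. We verify Assumption \ref{ass:abs} for $\cB$, with $\kappa=\max\{1/2,p/(p+1)\}$. Fix $z_0\in\cO_0$ and a connected compact set $F\subset\cO_0$ that contains $z_0$ and $\overline\omega$.

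Let $\la\ge1$ and $u\in H_\la$. The function $y(\cdot,s)=\cosh(s\sqrt{\cB})u$ solves the elliptic equation
\[
\partial_s^2y+\Div(B\nabla y)-qy=0\qquad\text{in }\cO_0\times(-1,1),
\]
whose coefficients are analytic. Its $L^2$ norm is at most $2e^{\sqrt\la}\|u\|$. The interior analytic estimates for such equations \cite{MN} bound the derivatives of order $k$ of $y$ on $F\times\{0\}$ by $C^{k+1}k!\,\|y\|_{L^2}$. Hence there is a connected open neighborhood $\mathcal V\subset\CC^d$ of $F$, independent of $u$ and $\la$, with $\mathcal V\cap\R^d\subset\cO_0$, to which $u$ extends holomorphically and on which
\begin{equation}\label{eq:V}
\sup_{\mathcal V}|u|\le Ce^{\sqrt\la}\|u\| .
\end{equation}
Choose $\rho>0$ with $z_0+\rho\DD_R^d\subset\mathcal V$, and set $(\cE u)(x)=u(z_0+\rho x)$. Then \eqref{eq:H1} holds.

A real cube is not pluripolar. So the two-constants theorem \cite{Klimek} gives $\vartheta\in(0,1)$ such that
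\[
\sup_\omega|g|\le\Big(\max_{z_0+\rho I^d}|g|\Big)^\vartheta\Big(\sup_{\mathcal V}|g|\Big)^{1-\vartheta}
\]
for every bounded holomorphic function $g$ on $\mathcal V$. Apply this and \eqref{eq:V} to $e^{-t\cB}u\in H_\la$, and use \eqref{eq:opencost} with $h=\la^{\kappa-1}$. Since $h^{-p}\le\la^\kappa$, we obtain
\[
e^{-\la^\kappa}\|u\|\le\|e^{-h\cB}u\|\le e^{C\la^\kappa}\Big(\max_{0\le t\le h}\ \max_{I^d}|\cE e^{-t\cB}u|\Big)^\vartheta\|u\|^{1-\vartheta}.
\]
This gives \eqref{eq:H2}.

For this choice of $\cE$ we have $U(x,t)=\vp(z_0+\rho x,t)$ on $I^d\times(0,T)$. Countably many of the cubes $z_0+\rho I^d$ cover $\cO_0$. By Corollary \ref{cor:polar} and (P2), statement \eqref{eq:key} holds with $Q$ replaced by $\cO_0\times(0,T)$. Both parts of Theorem \ref{thm:obs} were deduced from \eqref{eq:key} alone, so the proof is complete.
\end{proof}

\end{document}
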